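# A SHORT PROOF OF MESH-INDEPENDENCE FOR TWO PRECONDITIONERS IN PDE-CONSTRAINED OPTIMIZATION

Claude

*Autonomous unpublished manuscript*

**Abstract.** Rees, Dollar, and Wathen proved mesh-independent eigenvalue bounds for a block diagonal preconditioner and a constraint preconditioner, both applied exactly, for distributed control of the Poisson equation with Dirichlet boundary conditions. We give one short proof of both results. A single block diagonal scaling reduces the saddle-point matrix and the two preconditioners to direct sums of $3\times 3$ matrices, from which all eigenvalues and their multiplicities can be read off. This step requires only a symmetric positive definite mass matrix and a nonsingular stiffness matrix. For $\mathbf{Q_1}$ elements on shape regular, quasi-uniform meshes in two or three dimensions, the bounds then follow from two elementary inequalities, whose proofs are included.

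**Key words.** PDE-constrained optimization, saddle-point systems, block diagonal preconditioning, constraint preconditioning, eigenvalue bounds

**AMS subject classifications.** 49M25, 65F08, 65F10, 65N22

## 1. Introduction.

Let $\Omega\subset\mathbb{R}^d$, $d=2$ or $3$, be a bounded domain. Given a target $\hat u$, boundary data $g$, and a parameter $\beta>0$, we study the control problem

$$\min_{u,f}\ \frac12\|u-\hat u\|_{L_2(\Omega)}^2+\beta\|f\|_{L_2(\Omega)}^2 \tag{1.1}$$

$$\text{subject to}\qquad -\nabla^2u=f\ \text{ in }\Omega,\qquad u=g\ \text{ on }\partial\Omega. \tag{1.2}$$

Finite element discretization leads to a saddle-point system. Rees, Dollar, and Wathen [11] proposed two preconditioners for it: a block diagonal one for the minimal residual (MINRES) method, and a constraint preconditioner for the preconditioned projected conjugate gradient (PPCG) method [5]. Their main theoretical result locates the two preconditioned spectra [11, Propositions 3.2 and 4.3] and bounds them independently of the mesh size [11, Corollaries 3.3 and 4.4]. We prove all four statements in full. As in [11], these statements concern the exactly applied preconditioners. We make no claim about the multigrid variants tested numerically there.

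In [11] the two preconditioners are analyzed separately. The first analysis, which builds on Axelsson and Neytcheva [1], uses matrix square roots and treats unit, positive, and negative eigenvalues in turn. The second rests on a theorem of Keller, Gould, and Wathen [7]. Both then use estimates for the mass and stiffness matrices from Elman, Silvester, and Wathen [3].

The shortest alternative known to us is to eliminate unknowns from the eigenvector equations. Southworth and Olivier [12] do this for block diagonal preconditioners. Mirchi and Salkuyeh [8] do it for a different preconditioner of the present system, and the matrix $R$ of section 2 appears in their work up to a scalar factor. Elimination has to be repeated for each preconditioner and makes the eigenvalue 1 a special case. Moreover, counting eigenvectors does not give the multiplicity asserted for the constraint preconditioner (see Remark 4.3). Among other related work, Bai [2] gives explicit eigenvalues for further preconditioners of this system, and Pearson and Wathen [10] obtain robustness in $\beta$ with a different Schur complement approximation.

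Our observation is that one scaling turns every block of all three matrices into $0$, $\pm I$, $R$, or $R^{-1}$. The blocks can then be treated as numbers, and each spectrum comes from a $3\times3$ determinant, with no case distinctions and no saddle-point theory. Decoupling a block system in an eigenbasis is a classical idea, familiar from Fourier analysis of symmetric problems; the scaling makes it available for both preconditioners at once, whether or not the stiffness matrix is symmetric. In place of the estimates from [3] we use the Poincaré and inverse inequalities, with their textbook proofs. The contribution is thus a simpler proof of known results.

Section 2 contains the scaling. Sections 3 and 4 apply it to the two preconditioners, section 5 evaluates the constants on uniform grids, and section 6 concludes.

## 2. Formulation and structure.

Let $\phi_1,\dots,\phi_n$ be a basis of a finite element space $V_0^h\subset H_0^1(\Omega)$, with mass matrix $M=\{\int\phi_i\phi_j\}$ and stiffness matrix $K=\{\int\nabla\phi_i\cdot\nabla\phi_j\}$. With the unknowns ordered as control, state, and multiplier, the discrete optimality conditions for (1.1)–(1.2) have the coefficient matrix

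$$\mathcal A=\begin{bmatrix}2\beta M&0&-M\\0&M&K^T\\-M&K&0\end{bmatrix}.$$

The preconditioners, called $\mathcal P_{D1}$ and $\mathcal P_{C1}$ in [11], are

$$\mathcal P_D=\begin{bmatrix}2\beta M&0&0\\0&M&0\\0&0&KM^{-1}K^T\end{bmatrix},\qquad
\mathcal P_C=\begin{bmatrix}0&0&-M\\0&2\beta K^TM^{-1}K&K^T\\-M&K&0\end{bmatrix}.$$

In Lemma 2.1 and Propositions 3.1 and 4.1 we assume only that $\beta>0$, that $M\in\mathbb{R}^{n\times n}$ is symmetric positive definite, and that $K\in\mathbb{R}^{n\times n}$ is nonsingular. Both preconditioners are then nonsingular, $\mathcal P_C$ being block antitriangular. Define

$$R=\frac1{2\beta}(KM^{-1}K^T)^{-1}M=\frac1{2\beta}K^{-T}MK^{-1}M. \tag{2.1}$$

Since $M$ and $KM^{-1}K^T$ are symmetric positive definite, $R$ is diagonalizable with eigenvalues $0<\rho_1\le\dots\le\rho_n$.

**LEMMA 2.1.** *There are nonsingular matrices $X$ and $Y$ such that $X\mathcal AY$, $X\mathcal P_DY$, and $X\mathcal P_CY$ are the direct sums, over $\rho=\rho_1,\dots,\rho_n$, of*

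$$\begin{bmatrix}1&0&-1\\0&\rho&1\\-1&1&0\end{bmatrix},\qquad
\begin{bmatrix}1&0&0\\0&\rho&0\\0&0&\rho^{-1}\end{bmatrix},\qquad
\begin{bmatrix}0&0&-1\\0&1&1\\-1&1&0\end{bmatrix}, \tag{2.2}$$

*respectively.*

*Proof.* Multiply $\mathcal A$, $\mathcal P_D$, and $\mathcal P_C$ on the left by $\operatorname{diag}(M^{-1},\,K^{-T},\,2\beta M^{-1})$ and on the right by $\operatorname{diag}(\frac1{2\beta}I,\,\frac1{2\beta}K^{-1}M,\,I)$. The results are

$$\begin{bmatrix}I&0&-I\\0&R&I\\-I&I&0\end{bmatrix},\qquad
\begin{bmatrix}I&0&0\\0&R&0\\0&0&R^{-1}\end{bmatrix},\qquad
\begin{bmatrix}0&0&-I\\0&I&I\\-I&I&0\end{bmatrix}.$$

In an eigenbasis of $R$ every block is diagonal. Grouping the rows and columns numbered $j$, $n+j$, $2n+j$ gives (2.2). ∎

For either preconditioner $\mathcal P$, therefore, $\det(\mathcal A-\lambda\mathcal P)$ is a nonzero constant times a product of $n$ determinants of order three. Their roots are the eigenvalues of $\mathcal P^{-1}\mathcal A$, counted with algebraic multiplicity.

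## 3. Block diagonal preconditioning.

We begin with the algebraic statement for $\mathcal P_D$.

**PROPOSITION 3.1.** *The eigenvalues of $\mathcal P_D^{-1}\mathcal A$ are $1$, repeated $n$ times, together with*

$$\tfrac12\left(1\pm\sqrt{5+4\rho_j}\right),\qquad j=1,\dots,n.$$

*Proof.* By Lemma 2.1 it suffices to compute

$$\det\begin{bmatrix}1-\lambda&0&-1\\0&(1-\lambda)\rho&1\\-1&1&-\lambda/\rho\end{bmatrix}=(1-\lambda)(\lambda^2-\lambda-1-\rho).\qquad∎$$

The eigenvalues of $I+R$ are $\sigma_j=1+\rho_j$, so the nonunit eigenvalues above are $\frac12(1\pm\sqrt{1+4\sigma_j})$. This gives [11, Proposition 3.2], which places them between their values at the smallest and largest $\sigma_j$. As $\rho_j\to0$ they approach the values $\frac12(1\pm\sqrt5)$ of Murphy, Golub, and Wathen [9].

We now specialize to conforming $\mathbf{Q_1}$ elements on a shape regular, quasi-uniform subdivision of $\Omega$ with mesh size $h$. That is, each element $E$ is the image of $Q=[0,1]^d$ under a multilinear bijection $F_E$ whose Jacobian has all its singular values in $[h/\gamma,\gamma h]$, where $\gamma\ge1$ is fixed. For $v\in V_0^h$, the function $v\circ F_E$ is affine in each variable. We translate $\Omega$ so that it lies in a slab $|x_1|\le\ell/2$.

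**COROLLARY 3.2.** *For this discretization, put $\alpha_1=(12d\gamma^{2d+2})^{-2}$ and $\alpha_2=\ell^4$, neither of which depends on $h$ or $\beta$. Then*

$$\frac{\alpha_1h^4}{2\beta}\le\rho_j\le\frac{\alpha_2}{2\beta},\qquad j=1,\dots,n, \tag{3.1}$$

*and every eigenvalue $\lambda\ne1$ of $\mathcal P_D^{-1}\mathcal A$ satisfies*

$$\frac12\left(1+\sqrt{5+\frac{2\alpha_1h^4}{\beta}}\right)\le\lambda\le\frac12\left(1+\sqrt{5+\frac{2\alpha_2}{\beta}}\right)$$

*or*

$$\frac12\left(1-\sqrt{5+\frac{2\alpha_2}{\beta}}\right)\le\lambda\le\frac12\left(1-\sqrt{5+\frac{2\alpha_1h^4}{\beta}}\right).$$

*Proof.* By Proposition 3.1, only (3.1) needs proof. Since $K=K^T$, we have $2\beta R=(K^{-1}M)^2$. If $M\mathbf x=\nu K\mathbf x$ with $\mathbf x\neq0$ and $v=\sum_i \mathbf x_i\phi_i$, then $\nu=\|v\|^2/\|\nabla v\|^2$, with norms in $L_2(\Omega)$. It is therefore enough to show that

$$\frac{h^2}{12d\gamma^{2d+2}}\le\frac{\|v\|^2}{\|\nabla v\|^2}\le\ell^2\qquad\text{for } 0\neq v\in V_0^h. \tag{3.2}$$

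The upper bound follows on integrating by parts, since $v$ vanishes on $\partial\Omega$:

$$\|v\|^2=-2\int_\Omega x_1\,v\,\partial_1v\le\ell\,\|v\|\,\|\nabla v\|.$$

For the lower bound, let $w=v\circ F_E$. Applying $\int_0^1(a+b(t-\frac12))^2\,dt=a^2+b^2/12\ge b^2/12$ in each variable gives $\int_Q|\nabla w|^2\le12d\int_Qw^2$. Changing variables, we find

$$\int_E|\nabla v|^2\le\frac{\gamma^2}{h^2}(\gamma h)^d\int_Q|\nabla w|^2\le12d\,\frac{\gamma^2}{h^2}(\gamma h)^d\int_Qw^2\le\frac{12d\gamma^{2d+2}}{h^2}\int_Ev^2.$$

Summing over the elements proves (3.2). ∎

An iteration bound follows in the standard way. Put

$$\kappa=1+\frac{\alpha_2}{2\beta},\qquad q=\frac{\sqrt\kappa-1}{\sqrt\kappa+1}.$$

We recall two facts from [6, section 3.1]. First, in exact arithmetic, $m$ steps of preconditioned MINRES multiply the $\mathcal P_D^{-1}$-norm of the residual by at most $\max|p(\lambda)|$. Here the maximum is over the preconditioned spectrum, and $p$ is any polynomial of degree at most $m$ with $p(0)=1$. Second, a shifted and scaled Chebyshev polynomial $p_k$ of degree $k$ satisfies $p_k(0)=1$ and $|p_k|\le2q^k$ on $[1,\kappa]$.

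As in Fischer, Ramage, Silvester, and Wathen [4], we use the symmetry of the nonunit eigenvalues about $\frac12$. They satisfy $\lambda^2-\lambda=1+\rho_j\in[1,\kappa]$ and $|1-\lambda|\le\frac12(1+\sqrt{1+4\kappa})$. The choice $p(\lambda)=(1-\lambda)p_k(\lambda^2-\lambda)$ therefore gives

$$\|\mathbf r_{2k+1}\|_{\mathcal P_D^{-1}}\le\left(1+\sqrt{1+4\kappa}\right)q^k\,\|\mathbf r_0\|_{\mathcal P_D^{-1}}. \tag{3.3}$$

For fixed $\beta$, the number of steps needed to reach a given relative tolerance in this norm is thus bounded independently of $h$.

## 4. Constraint preconditioning.

The results for $\mathcal P_C$ require just one more determinant.

**PROPOSITION 4.1.** *The eigenvalues of $\mathcal P_C^{-1}\mathcal A$ are $1$, repeated $2n$ times, together with $1+\rho_1,\dots,1+\rho_n$. The latter are the eigenvalues of*

$$I+\frac1{2\beta}(K^TM^{-1}K)^{-1}M. \tag{4.1}$$

*Proof.* The first assertion follows from Lemma 2.1 and

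$$\det\begin{bmatrix}1&0&\lambda-1\\0&\rho-\lambda&1-\lambda\\\lambda-1&1-\lambda&0\end{bmatrix}=(1-\lambda)^2(\lambda-1-\rho).$$

The second holds because $(K^TM^{-1}K)^{-1}M=(K^{-1}M)(K^{-T}M)$ is similar to $(K^{-T}M)(K^{-1}M)=2\beta R$. ∎

**COROLLARY 4.2.** *With the discretization and constants of Corollary 3.2, every eigenvalue $\lambda\neq1$ of $\mathcal P_C^{-1}\mathcal A$ satisfies*

$$1+\frac{\alpha_1h^4}{2\beta}\le\lambda\le1+\frac{\alpha_2}{2\beta}.$$

*Proof.* Combine Proposition 4.1 with (3.1). ∎

These are Proposition 4.3 and Corollary 4.4 of [11].

To obtain an iteration bound, let $A$ and $G$ be the leading $2n\times2n$ blocks of $\mathcal A$ and $\mathcal P_C$, and let the columns of $Z$ be a basis of the nullspace of $[-M\ \ K]$. In exact arithmetic, PPCG started from a feasible point is the conjugate gradient method for $Z^TAZ$ with preconditioner $Z^TGZ$, provided both are positive definite [5]. Taking $Z=\left[\begin{smallmatrix}M^{-1}K\\I\end{smallmatrix}\right]$, as in [11], gives $Z^TGZ=2\beta K^TM^{-1}K$ and $Z^TAZ=Z^TGZ+M$. The preconditioned matrix is then (4.1), whose spectrum lies in $[1,\kappa]$. By the Chebyshev bound for conjugate gradients [6, section 3.1], the error $\mathbf e_k$ in the reduced variable satisfies

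$$\|\mathbf e_k\|_{Z^TAZ}\le2q^k\,\|\mathbf e_0\|_{Z^TAZ}. \tag{4.2}$$

*Remark 4.3.* The first and third matrices in (2.2) differ by $\operatorname{diag}(1,\rho-1,0)$. Unless some $\rho_j$ equals 1, the eigenvalue 1 of $\mathcal P_C^{-1}\mathcal A$ therefore has only $n$ independent eigenvectors, although its algebraic multiplicity is $2n$. The determinant gives this multiplicity with no further argument.

*Remark 4.4.* The bounds (3.3) and (4.2) use only $\rho_j>0$ and the upper bound in (3.2), which holds throughout $H_0^1(\Omega)$. They are therefore valid for every finite-dimensional space $V_0^h\subset H_0^1(\Omega)$, whatever the mesh or polynomial degree. Mixed boundary conditions can also be treated if $\Omega$ is a connected Lipschitz domain and the Dirichlet part of the boundary is fixed and has positive measure. One replaces $\ell$ by the constant $C$ in the corresponding Poincaré–Friedrichs inequality $\|v\|\le C\|\nabla v\|$.

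## 5. Results for uniform grids.

We finish by evaluating the constants for the main test problem of [11].

*Example 5.1.* Let $\Omega=(0,1)^d$ be divided into squares or cubes of side $h$, so that $\gamma=1$. The smallest Dirichlet eigenvalue of $-\nabla^2$ on $\Omega$ is $d\pi^2$, so $\ell^2$ in (3.2) may be replaced by $1/(d\pi^2)$. All of the bounds above then hold with

$$\alpha_1=\frac1{144d^2},\qquad\alpha_2=\frac1{d^2\pi^4}.$$

For $d=2$ we obtain $\alpha_1=1/576$ and $\alpha_2=1/(4\pi^4)$. These imply the bounds with the values $1/1296$ and $1/(4\pi^2)$ printed in [11]. The value $1/(4\pi^4)$ also appears in [8].

For $d=2$ and $\beta=10^{-2}$ we have $\kappa<1.13$ and $q<0.031$. On every such grid, (3.3) and (4.2) then guarantee a reduction by $10^{-4}$, in the respective norms, within seven MINRES steps or three PPCG steps.

## 6. Conclusion.

Both preconditioned spectra studied in [11] are explicit functions of the spectrum of the single matrix $R$. One block diagonal scaling shows this, and two determinants of order three give the functions. The PDE and the mesh enter only through the quotient (3.2), and for fixed $\beta$ its upper bound alone gives mesh-independent convergence with the exactly applied preconditioners.
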